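\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Sharp Prediction Horizons of Set-Membership Filters\\ for Nonlinear Dynamic Systems with Shear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonlinear set-membership filter encloses its state set anew at every step, and the resulting errors accumulate. This paper determines how long such a filter can predict without measurements before its set grows from radius $\eps$ to a fixed small size. We treat systems that, near a nominal trajectory, are a constant-velocity model written in curved coordinates, under a nondegeneracy condition on the curvature. Eccentric Kepler orbits are of this type for all but finitely many sampling intervals modulo the period. Without process noise, the exact state set stays small for order $\eps^{-1}$ steps. We prove that no recursive filter with centrally symmetric convex sets, such as ellipsoids or zonotopes of any order, lasts beyond order $\eps^{-1/3}$, and that none with convex sets lasts beyond order $\eps^{-1/2}$. Both orders are attained. The prediction step of the Monte Carlo set-membership filter, with its remainder fully covered, lasts for order $\eps^{-1/4}$ steps under the trace criterion. With $n$ states and one frequency, it lasts for order $\eps^{-n/(3n+1)}$ steps under the volume criterion. A tighter remainder ellipsoid changes neither exponent, whereas a change of multipliers reaches the optimal exponent $1/3$. Except for the volume criterion, we also find the sharp orders under bounded process noise.
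\end{abstract}

\noindent{\bf keywords:} Nonlinear dynamic systems; set-membership filter; wrapping effect; lower bound; orbit tracking.

\section{Introduction}\label{sec_1}

Set-membership filters are used when the noises of a dynamic system are bounded but otherwise unknown. They propagate a set that is guaranteed to contain the state, classically an ellipsoid \cite{Schweppe68,Chernousko94,Durieu01}. For nonlinear systems, the extended set-membership filter \cite{Scholte03} linearizes the dynamics and bounds the Taylor remainder by interval arithmetic. Wang, Shen, Zhu and Pan \cite{Wang16} pointed out that loose remainder bounds add up over time and can make the filter diverge. Their Monte Carlo set-membership filter (MCSMF) therefore covers the remainder by an optimal ellipsoid, approximated from samples, and then minimizes the trace or the volume of the state ellipsoid. Later filters enclose the nonlinear image directly \cite{Wang19} or use richer convex sets \cite{Rego19}. It is natural to ask how long such refinements can postpone divergence.

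The accumulation of enclosure errors is known as the wrapping effect \cite{Moore66}. Ellipsoids \cite{Neumaier93} and zonotopes of high order \cite{Kuhn98} were introduced into validated computation to reduce it, and suitable enclosures are stable near an asymptotically stable equilibrium \cite{Houska15}. It is also well understood that convex sets follow a bent reachable set poorly, which is one motivation for Taylor models \cite{Neher07}. For linear systems, stepwise optimal ellipsoids need not be optimal over a long interval \cite{Chernousko94}. Recent quantitative studies concern the time step \cite{Wetzlinger22} or the number of samples \cite{Lew23,Liu26}. We know of no earlier sharp bound on the time to divergence that holds for all ellipsoidal, or all zonotopic, enclosures of a nonlinear system.

In this paper, we obtain such bounds for prediction through a gap in the measurements. The systems considered are those in which neighboring trajectories drift apart linearly in time because their frequencies differ, and in which the Taylor remainder perturbs these frequencies (Assumptions \ref{as_1} and \ref{as_2}). A satellite between two radar passes is the standard example. Let $\eps$ be the initial radius and $q$ the bound on the process noise, both small. The \emph{horizon} is the first step at which the bounding set exceeds a fixed small radius. Up to constant factors, we prove that it takes the following values.
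\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Bounding sets & Horizon & Source\\
\hline
MCSMF, trace criterion & $\min\{\eps^{-1/4},q^{-1/6}\}$ & Theorem \ref{thm_tr}\\
MCSMF, volume criterion ($q=0$, one frequency) & $\eps^{-n/(3n+1)}$ & Theorem \ref{thm_vol}\\
Best centrally symmetric convex sets & $\min\{\eps^{-1/3},q^{-1/4}\}$ & Theorems \ref{thm_main}, \ref{thm_fix}\\
Best convex sets & $\min\{\eps^{-1/2},q^{-1/3}\}$ & Theorems \ref{thm_main}, \ref{thm_lens}\\
Exact reachable sets & $\min\{\eps^{-1},q^{-1/2}\}$ & Lemma \ref{lem_exact}\\
\hline
\end{tabular}
\end{center}
The first two rows hold for every remainder ellipsoid of second-order size that covers the whole remainder, including the optimal one. The third row is attained by the prediction step of MCSMF with different multipliers. Thus MCSMF can be improved by a power of $\eps$, and after that no ellipsoid, box or zonotope gains more than a constant factor, even with exact images and unlimited computation. The obstruction is central symmetry. Reflecting a bent set in its center reverses the bend, so bends that cancel in the true dynamics add up in the filter. With one frequency, an intersection of two ellipsoids already escapes this obstruction and attains the fourth row.

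Section \ref{sec_2} states the problem and the assumptions. Section \ref{sec_3} proves the limits for symmetric and convex sets, and Section \ref{sec_4} gives the horizons of MCSMF. Section \ref{sec_5} verifies the assumptions for oscillators and Kepler orbits, and Section \ref{sec_6} concludes.

\section{Preliminaries}\label{sec_2}
\subsection{Problem formulation}

Let the state $x_k\in\R^n$ evolve by
\begin{equation}\label{eq_sys}
x_{k+1}=f_k(x_k)+w_k,\qquad \|x_0-\bar x_0\|\le\eps,\qquad \|w_k\|\le q,
\end{equation}
where $\eps>0$ and $q\ge0$. Norms are Euclidean for vectors and spectral for matrices, and $B(x,r)$ denotes a closed ball. The nominal trajectory is $\bar x_{k+1}=f_k(\bar x_k)$. A \emph{recursive enclosure} is a sequence of compact sets such that
\begin{equation}\label{eq_enc}
X_0\supset B(\bar x_0,\eps),\qquad X_{k+1}\supset f_k(X_k)+B(0,q).
\end{equation}
For a fixed tolerance $r>0$, its horizon is
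\[
H=\inf\{k: X_k\not\subset B(\bar x_k,r)\},
\]
and \eqref{eq_enc} is required only for $k<H$.

Condition \eqref{eq_enc} is the containment requirement of \cite[Section 2.1]{Wang16} when no measurement is available, with the true image in place of its linearized bound. A filter also satisfies it if the measurements are too coarse to exclude any state in a fixed, sufficiently large ball about $\bar x_k$. We place no restriction on how the sets are computed. In particular, they may be planned with knowledge of all future $f_k$.

\subsection{Systems with shear}

\begin{assumption}[Shear]\label{as_1}
There are $r_0>0$, a matrix $N\ne0$ with $N^2=0$, and maps $\phi_k:B(\bar x_k,r_0)\to\R^n$ with $\phi_k(\bar x_k)=0$, such that
\[
\phi_{k+1}(f_k(x))=F\phi_k(x),\qquad F=I+N,
\]
whenever both sides are defined. On $B(\bar x_k,r_0)$, the maps $f_k$ and $\phi_k$ are $C^3$, and their derivatives of orders one to three are bounded uniformly in $k$. The matrices $A_k=D\phi_k(\bar x_k)^{-1}$ exist and are uniformly bounded.
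\end{assumption}

Here $F$ is the transition matrix of a constant-velocity model, and $F^k=I+kN$. The components of $N\phi_k(x)$ are conserved. We call them frequencies, and call $\rank N$ the number of frequencies.

All proofs use the affine coordinates $z=A_k^{-1}(x-\bar x_k)$. These preserve convexity, central symmetry and ellipsoids, and change lengths by bounded factors. In these coordinates $f_k$ and $\phi_k$ become maps $g_k$ and $\varphi_k$ with
\begin{equation}\label{eq_mov}
g_k(z)=Fz+O(\|z\|^2),\qquad \varphi_k(z)=z+O(\|z\|^2),\qquad \varphi_{k+1}\circ g_k=F\varphi_k .
\end{equation}
We keep the name $X_k$ for the transformed set, which contains $0$, and write $\ell_k=\max_{z\in X_k}\|z\|$. Define
\[
b_k(d)=N\,D^2g_k(0)[d,d],\qquad \kappa_k(d)=N\,D^2\varphi_k(0)[d,d].
\]
Since $NF=N$, we have $N\varphi_{k+1}\circ g_k=N\varphi_k$. Differentiating twice gives
\begin{equation}\label{eq_cob}
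b_k(d)=\kappa_k(d)-\kappa_{k+1}(d)\qquad\text{for } d\in\ker N .
\end{equation}

\begin{assumption}[Bending]\label{as_2}
There are an integer $M\ge1$ and $\beta>0$ such that
\[
\sum_{j=k}^{k+M-1}\|b_j(d)\|\ge\beta\|d\|^2\qquad\text{for all } k\ge0 \text{ and } d\in\ker N.
\]
\end{assumption}

By \eqref{eq_cob}, this says that the second derivative of the frequencies along their level set does not stay constant along the trajectory. Some such condition is necessary, because ellipsoids are exact for affine $f_k$ when $q=0$.

Both assumptions are in force throughout Sections \ref{sec_2}--\ref{sec_4} and the Appendix. The letters $c,C$ and the symbol $O(\cdot)$ involve positive constants that depend only on the data in these assumptions and, for MCSMF, on $C_0$ in \eqref{eq_rem}. The tolerance $r$ is fixed and sufficiently small in terms of the same data. The numbers $\eps$ and $q$ are sufficiently small in terms of these data and $r$. We write $\asymp$ for equality up to constant factors, which may also depend on $r$. Finally, with $q^{-a}=\infty$ for $q=0$, put
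\begin{equation}\label{eq_Tj}
T_j=\min\{\eps^{-1/j},\,q^{-1/(j+1)}\},\qquad\text{so that}\qquad 1\le \eps T_j^{j}+qT_j^{j+1}\le2 .
\end{equation}

\begin{lemma}\label{lem_exact}
Every recursive enclosure has $\ell_k\ge c(\eps k+qk^2)$ for $1\le k<H$. The exact reachable sets have $\ell_k\le C(\eps k+qk^2)$ for $1\le k\le H$, and their horizon is $H\asymp T_1$.
\end{lemma}

\begin{proof}
By the inverse function theorem, $\varphi_k$ and $\varphi_k^{-1}$ are uniformly Lipschitz on a fixed ball about $0$. Let $u$ be a unit vector orthogonal to $\ker N$. Then $Nu\ne0$, and $Nu\perp u$ because $N^2=0$. The initial state and the noises can be chosen so that $\zeta_k=\varphi_k(z_k)$ satisfies $\zeta_0=c\eps u$ and $\zeta_{k+1}=F\zeta_k+cqu$. Then
\[
\zeta_k=c(\eps+qk)u+c\big(\eps k+qk(k-1)/2\big)Nu,
\]
which proves the first claim. Every admissible trajectory has $\zeta_0=O(\eps)$ and $\zeta_{k+1}=F\zeta_k+O(q)$, which proves the second. The two together give $H\asymp T_1$.
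\end{proof}

\section{Limits of symmetric and convex bounding sets}\label{sec_3}

In this section, we bound the horizon of every recursive enclosure in terms of the shape of its sets. We then show that the bound for convex sets is attained.

\subsection{Upper bounds on the horizon}

\begin{theorem}\label{thm_main}
Under Assumptions \ref{as_1} and \ref{as_2}, let $(X_k)$ be a recursive enclosure by convex sets.
\begin{itemize}
\item[(i)] If each $X_k$ is centrally symmetric about some point, then $H\le CT_3=C\min\{\eps^{-1/3},q^{-1/4}\}$.
\item[(ii)] In all cases, $H\le CT_2=C\min\{\eps^{-1/2},q^{-1/3}\}$.
\end{itemize}
More precisely, with $\alpha=1/2$ in case (i) and $\alpha=1$ in case (ii),
\begin{equation}\label{eq_left}
H\le k_0+C\ell_{k_0}^{-\alpha}\qquad\text{for every } k_0<H .
\end{equation}
\end{theorem}

Three lemmas prepare the proof. For an integer $T\ge1$, say that the enclosure \emph{stalls} at $(k_0,T)$ if $k_0+2T<H$ and $\ell_k\le2\ell_{k_0}$ for $k_0\le k\le k_0+2T$. In the lemmas, $\ell$ stands for $\ell_{k_0}$.

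\begin{lemma}\label{lem_thin}
If the enclosure stalls at $(k_0,T)$, then for $k_0\le k\le k_0+T$ and $z\in X_k$,
\[
\|N\varphi_k(z)\|\le C\ell/T,\qquad \|Nz\|+\operatorname{dist}(z,\ker N)+\|g_k(z)-z\|\le C(\ell/T+\ell^2).
\]
\end{lemma}

\begin{proof}
After $T$ noise-free steps, $z$ reaches a point $z'\in X_{k+T}$ with $\varphi_{k+T}(z')=\varphi_k(z)+TN\varphi_k(z)$. Both $\varphi_{k+T}(z')$ and $\varphi_k(z)$ are $O(\ell)$, which gives the first bound. The second follows from \eqref{eq_mov} and $\operatorname{dist}(z,\ker N)\le C\|Nz\|$.
\end{proof}

\begin{lemma}[Reflection Lemma]\label{lem_refl}
There are constants $K$ and $\ell_*>0$ such that an enclosure by centrally symmetric convex sets cannot stall at $(k_0,T)$ if $\ell\le\ell_*$ and $T=\lceil K\ell^{-1/2}\rceil$.
\end{lemma}

\begin{proof}
Suppose that it stalls. We choose a small $\gamma\in(0,1)$, then a large $K$, and then $\ell_*$ so small that $\ell T\le1$, $\ell\le\gamma$ and $m:=\lfloor\gamma T\rfloor\ge M$. The constants below do not depend on these choices.

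For a triple $(z^-,z^0,z^+)$ of points of $X_k$, put
\[
d=(z^+-z^-)/2,\qquad \Delta=z^++z^--2z^0 .
\]
We use two operations on triples. The \emph{reflection} in the center $\hat z_k$ of $X_k$ gives the triple $(2\hat z_k-z^+,\,2\hat z_k-z^0,\,2\hat z_k-z^-)$ in $X_k$. It preserves $d$ and changes the sign of $\Delta$. The \emph{step} applies $g_k$ to each point and gives a triple in $X_{k+1}$. By Lemma \ref{lem_thin}, it changes $d$ and $\Delta$ by $O(\ell/T)$.

Start at time $k_0$ from $(0,z/2,z)$, where $z\in X_{k_0}$ has norm $\ell$. Let $d_*$ be the orthogonal projection of $z/2$ on $\ker N$. During the first $m$ steps, whatever reflections are inserted,
\begin{equation}\label{eq_drift}
\|d-d_*\|+\|\Delta\|\le C(m+1)\ell/T\le C\gamma\ell .
\end{equation}
In particular $\|d_*\|\ge\ell/4$ for small $\gamma$. Let $\mu=(z^++z^-)/2=z^0+\Delta/2$. Taylor's theorem gives
\begin{align*}
g_k(z^+)+g_k(z^-)-2g_k(\mu)&=D^2g_k(0)[d,d]+O(\ell^3),\\
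2g_k(\mu)-2g_k(z^0)&=F\Delta+O(\ell\|\Delta\|).
\end{align*}
Add these equations, multiply by $N$ and use \eqref{eq_drift}. The value $\Delta'$ after the step satisfies
\begin{equation}\label{eq_gain}
N\Delta'=N\Delta+b_k(d_*)+O(\gamma\ell^2).
\end{equation}

By Assumption \ref{as_2}, there is a coordinate $i$ such that
\[
\sum_{k=k_0}^{k_0+m-1}|b_k(d_*)_i|\ge\lfloor m/M\rfloor\,\beta\|d_*\|^2/n\ge cm\ell^2 .
\]
Before the step at time $k$, reflect the triple if $(N\Delta)_i$ and $b_k(d_*)_i$ have opposite signs. Then \eqref{eq_gain} yields
\[
|(N\Delta')_i|\ge|(N\Delta)_i|+|b_k(d_*)_i|-C\gamma\ell^2 .
\]
After $m$ steps, $\|N\Delta\|\ge(c-C\gamma)m\ell^2$. Fix $\gamma$ with $C\gamma\le c/2$. Since $m\ge\gamma T/2$, we obtain $\|N\Delta\|\ge c\gamma T\ell^2/4$. But the triple lies in $X_{k_0+m}$, so Lemma \ref{lem_thin} gives $\|N\Delta\|\le C\ell/T$. Hence $K^2\le T^2\ell\le C/\gamma$, which is false for large $K$.
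\end{proof}

\begin{lemma}\label{lem_conv}
There are constants $K$ and $\ell_*>0$ such that an enclosure by convex sets cannot stall at $(k_0,T)$ if $\ell\le\ell_*$ and $T=\lceil K\ell^{-1}\rceil$.
\end{lemma}

\begin{proof}
Suppose that it stalls, with $K\ge M$. Let $z_k$ be the noise-free trajectory from a point $z_{k_0}\in X_{k_0}$ of norm $\ell$, and let $d$ be the orthogonal projection of $z_{k_0}$ on $\ker N$. For $k_0\le k\le k_0+M$, Lemma \ref{lem_thin} gives $z_k=d+O(\ell^2)$, so $\|d\|\ge\ell/2$. By convexity $z_k/2\in X_k$, and Taylor's theorem gives
\[
N\varphi_k(z_k)-2N\varphi_k(z_k/2)=\tfrac14\kappa_k(d)+O(\ell^3).
\]
The left side is $O(\ell^2/K)$ by Lemma \ref{lem_thin}. Now \eqref{eq_cob} and Assumption \ref{as_2} give $\beta\ell^2/4\le C\ell^2(1/K+\ell)$. This is false for large $K$ and small $\ell_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Since $r$ is small, $\ell_k\le\ell_*$ for all $k<H$. Given $k_i<H$, let $k_{i+1}$ be the first $k>k_i$ with $k=H$ or $\ell_k>2\ell_{k_i}$. Lemma \ref{lem_refl} or \ref{lem_conv} gives
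\[
k_{i+1}-k_i\le2\lceil K\ell_{k_i}^{-\alpha}\rceil\le C(2^i\ell_{k_0})^{-\alpha}.
\]
The radius can double only finitely often before $H$, and summing proves \eqref{eq_left}.

Now let $j=1+1/\alpha$ and $k_0=\lceil T_j\rceil$. If $H\le k_0$, there is nothing to prove. Otherwise, Lemma \ref{lem_exact} and \eqref{eq_Tj} give $\ell_{k_0}\ge cT_j^{-1/\alpha}$, and \eqref{eq_left} gives $H\le CT_j$.
\end{proof}

\begin{remark}
For $q=0$, every symmetric convex enclosure exceeds the tolerance while the exact set still has radius $O(\eps^{2/3})$. Part (i) covers the exact-image ellipsoids of \cite{Wang19} and zonotopes without any order reduction. Part (ii) covers polytopes and constrained zonotopes. The theorem does not cover nonconvex sets, or methods that return to the initial set instead of satisfying \eqref{eq_enc}.
\end{remark}

\subsection{An optimal convex enclosure}

The next construction uses the second derivatives of the frequencies along the nominal trajectory. It makes them convex by adding a multiple of $\|z\|^2$, a device familiar from global optimization \cite{Adjiman98}.

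\begin{theorem}\label{thm_lens}
Under Assumption \ref{as_1}, there is a recursive enclosure with $H\ge cT_2$ in which each set is an intersection of $2\rank N$ ellipsoids.
\end{theorem}

\begin{proof}
Let $\{\xi_i\}$ be an orthonormal basis of $(\ker N)^\perp$. Then $\xi_i^\top F=\xi_i^\top$, so $\xi_i^\top\varphi_k$ is conserved. Let $\pi_{i,k}$ be its Taylor polynomial of degree two at $0$. Choose a constant $L\ge1$ so that all the quadratic functions $L\|z\|^2\pm\pi_{i,k}(z)$ are strictly convex, and set
\[
V_k(z)=L\|z\|^2+\max_i|\pi_{i,k}(z)|,\qquad X_k=\{z:V_k(z)\le\theta_k\}.
\]
For $\theta_k>0$, this is an intersection of $2\rank N$ ellipsoids.

Let $z\in X_k$ with $\theta_k$ small. Then $\|z\|\le\theta_k^{1/2}$ and $\xi_i^\top z=O(\theta_k)$. Hence $Nz=O(\theta_k)$ and $g_k(z)-z=O(\theta_k)$. It follows that
\[
\|g_k(z)\|^2=\|z\|^2+O(\theta_k^{3/2}),\qquad \pi_{i,k+1}(g_k(z))=\pi_{i,k}(z)+O(\theta_k^{3/2}),
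\]
where the second equation uses the conservation law. The noise changes $V_{k+1}$ by $O(q)$. Thus \eqref{eq_enc} holds with
\[
\theta_0=C_1\eps,\qquad \theta_{k+1}=\theta_k+C_1(\theta_k^{3/2}+q)
\]
for a suitable constant $C_1$. By \eqref{eq_Tj}, the number $v_k=T_2^2\theta_k$ satisfies $v_0\le C_1$, and $v_{k+1}\le v_k+C/T_2$ while $v_k\le C_1+1$. Therefore $\ell_k\le C/T_2$ for all $k\le cT_2$.
\end{proof}

\section{The horizon of Monte Carlo set-membership prediction}\label{sec_4}

In this section, we determine the horizon of MCSMF under its two size criteria, and give multipliers that attain the bound of Theorem \ref{thm_main}(i). The three theorems are proved in the Appendix.

\subsection{The prediction step}

In the original coordinates, let $X_k=\{\hat x_k+P_k^{1/2}u:\|u\|\le1\}$, with $\hat x_0=\bar x_0$ and $P_0=\eps^2I$. Let $J_k=Df_k(\hat x_k)$ and $Q_k=q^2I$. The filter first chooses an ellipsoid $\mathcal E_k$ with center $e_k$ and shape matrix $G_k\succeq0$ for the remainder. We require only that, for a constant $C_0$,
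\begin{equation}\label{eq_rem}
f_k(x)-f_k(\hat x_k)-J_k(x-\hat x_k)\in\mathcal E_k\quad\text{for all }x\in X_k,\qquad \|G_k\|\le C_0\|P_k\|^2 .
\end{equation}
The exact solution of the semi-infinite problem in \cite[Section 4.1]{Wang16} satisfies \eqref{eq_rem}. For the trace, this holds because a ball of radius $C\|P_k\|$ is feasible. For the volume, taken in the affine hull, it follows from John's theorem that the minimal ellipsoid shrunk about its center by the factor $1/n$ lies in the convex hull. A sampled ellipsoid is included whenever it is enlarged to satisfy \eqref{eq_rem}.

Delete the measurement blocks from the matrix inequality of \cite[Theorem 3.1]{Wang16} and take a Schur complement. The optimal solutions then have the classical form
\begin{equation}\label{eq_pred}
\hat x_{k+1}=f_k(\hat x_k)+e_k,\qquad
P_{k+1}=(1+\delta_k+\eta_k)\Big(J_kP_kJ_k^\top+\frac{G_k}{\delta_k}+\frac{Q_k}{\eta_k}\Big),
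\end{equation}
where $\delta_k=\tau^f/\tau^u$ and $\eta_k=\tau^w/\tau^u$ are ratios of S-procedure multipliers. Any positive $\delta_k,\eta_k$ give a recursive enclosure. MCSMF chooses them to minimize $\tr P_{k+1}$ or $\log\det P_{k+1}$. If $G_k$ or $Q_k$ is zero, the corresponding term is dropped and its multiplier is zero. For the trace, the minimizer is \cite[Theorem 3.3]{Wang17}
\begin{equation}\label{eq_trrule}
\delta_k=\Big(\frac{\tr G_k}{\tr J_kP_kJ_k^\top}\Big)^{1/2},\qquad
\eta_k=\Big(\frac{\tr Q_k}{\tr J_kP_kJ_k^\top}\Big)^{1/2}.
\end{equation}

\subsection{Three choices of multipliers}

\begin{theorem}\label{thm_fix}
Under Assumptions \ref{as_1}, \ref{as_2} and \eqref{eq_rem}, the recursion \eqref{eq_pred} with $\delta_k=\eta_k=1/T_3$ has $H\asymp T_3$.
\end{theorem}

\begin{theorem}\label{thm_tr}
Under Assumptions \ref{as_1}, \ref{as_2} and \eqref{eq_rem}, the recursion \eqref{eq_pred} with the trace criterion has $H\asymp\min\{\eps^{-1/4},q^{-1/6}\}$.
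\end{theorem}

\begin{theorem}\label{thm_vol}
Under Assumptions \ref{as_1}, \ref{as_2} and \eqref{eq_rem}, let $q=0$ and $\rank N=1$. Then the recursion \eqref{eq_pred} with the $\log\det$ criterion has $H\asymp\eps^{-n/(3n+1)}$.
\end{theorem}

\begin{remark}\label{rmk_sqrt}
The multipliers in Theorem \ref{thm_fix} need no knowledge of $\phi_k$ or $N$. When $q=0$, one can dispense with $\eps$ as well. Replacing $\delta_k$ in \eqref{eq_trrule} by its square root also gives $H\asymp\eps^{-1/3}$, as shown in the Appendix.
\end{remark}

\begin{remark}
The remainder ellipsoid enters these theorems only through $C_0$. For small $\eps$ and $q$, a crude ball around the remainder, used with the multipliers of Theorem \ref{thm_fix}, outlasts the optimal remainder ellipsoid used with \eqref{eq_trrule}.
\end{remark}

\section{Examples in oscillator and orbit tracking}\label{sec_5}

In this section, we check the assumptions for Newton's equation $\ddot p=-\nabla U(p)$ with a smooth potential. The state is $x=(p,\dot p)$, and $f_k$ is the flow over a sampling interval $\tau>0$.

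In both examples below, the nominal orbit is periodic and has a neighborhood with smooth coordinates $(\vartheta,\Omega,a)$. The phase $\vartheta$ obeys $\dot\vartheta=\Omega$, and $\Omega$ and the remaining coordinates $a$, if any, are constant. Moreover, $\Omega$ is a function of the energy $E=\|\dot p\|^2/2+U(p)$ with $\Omega'(E)\ne0$. Let $\phi_k$ be these coordinates minus their nominal values. Since the orbit is compact, Assumption \ref{as_1} holds. The only nonzero entry of $N$ is $N_{12}=\tau$.

A vector $d\in\ker N$ corresponds to a variation of the orbit at fixed energy. Its position part $s(t)$ is periodic and solves $\ddot s=-D^2U(p)s$. The first coordinate of $\kappa_k(d)$ is $\tau\Omega'(E)\chi_d(k\tau)$, where
\begin{equation}\label{eq_chi}
\chi_d=\|\dot s\|^2+D^2U(p)[s,s],\qquad \dot\chi_d=D^3U(p)[\dot p,s,s].
\end{equation}

Suppose that $\chi_d$ is nonconstant for every nonzero $d\in\ker N$. By compactness, the functions $\chi_d$ with $\|d\|=1$ are uniformly Lipschitz and satisfy $\max\chi_d-\min\chi_d\ge c_1>0$. Exclude the values of $\tau$ whose ratio to the period is a fraction with denominator below a suitable bound. For any other $\tau$ there is an $M$ such that $0,\tau,\dots,M\tau$ are so dense modulo the period that any $M+1$ consecutive samples of $\chi_d$ vary by at least $c_1/2$. By \eqref{eq_cob}, Assumption \ref{as_2} then holds for all but finitely many $\tau$ modulo the period. It remains to show that $\chi_d$ is nonconstant.

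\begin{example}[Oscillators]
Let $p$ be scalar, and consider a periodic oscillation with $\Omega'(E)\ne0$, such as a swinging pendulum. Here $s$ is a multiple of $\dot p$, so $\dot\chi_d$ is a nonzero multiple of $U'''(p)\dot p^3$. If this vanished identically, $U$ would be quadratic over the range of the oscillation. The nearby orbits of lower energy would then share one frequency, contrary to $\Omega'(E)\ne0$. Hence $\chi_d$ is nonconstant.
\end{example}

\begin{example}[Kepler orbits]
Let $p\in\R^3$ and $U=-1/\|p\|$. Take an orbit with semimajor axis $1$ and eccentricity $0<e<1$. The coordinates are the mean anomaly, the mean motion $\Omega=(-2E)^{3/2}$, the eccentricity and three local orientation parameters.

Let $\nu$ be the true anomaly, $\psi=1+e\cos\nu$, and let $s_1,s_2,s_3$ be the radial, transverse and normal components of $s$. The velocity has components $(e\sin\nu,\psi,0)/\sqrt{1-e^2}$, so \eqref{eq_chi} becomes
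\begin{equation}\label{eq_kep}
\dot\chi_d=\frac{3}{\|p\|^4\sqrt{1-e^2}}\Big[e\sin\nu\,(2s_1^2-s_2^2-s_3^2)-2\psi s_1s_2\Big].
\end{equation}
We have $\|p\|=(1-e^2)/\psi$. At fixed mean anomaly, Kepler's equation gives $\partial\|p\|/\partial e=-\cos\nu$ and $\partial\nu/\partial e=(1+\psi)\sin\nu/(1-e^2)$. Thus the variations at fixed energy are
\[
s_1=a_1e\sin\nu-a_2\cos\nu,\qquad
s_2=a_1\psi+a_2\frac{1+\psi}{\psi}\sin\nu+\frac{a_3}{\psi},\qquad
s_3=\frac{a_4\cos\nu+a_5\sin\nu}{\psi}.
\]
The real coefficients $a_1$, $a_2$ and $a_3,a_4,a_5$ correspond to the mean anomaly, the eccentricity and the rotations, respectively.

Suppose that the bracket in \eqref{eq_kep} vanishes identically. It is a rational function of $w=\exp(i\nu)$, so we may let $w\to\infty$. With $\lambda=-(a_2+iea_1)/2$, we have $s_1=\lambda w+O(1)$, $s_2=i\lambda w+O(1)$ and $s_3=O(1)$. The bracket is therefore $-\frac52ie\lambda^2w^3+O(w^2)$, and $a_1=a_2=0$. Then $s_1=0$, and \eqref{eq_kep} forces $s_2^2+s_3^2=0$ for real $\nu$. Hence $d=0$.

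All results therefore apply with $n=6$ and $\rank N=1$, outside the exceptional sampling intervals. Without process noise, the horizons in Cartesian coordinates have the orders
\[
\eps^{-1/4}\ \text{(trace)},\quad \eps^{-6/19}\ \text{(volume)},\quad \eps^{-1/3}\ \text{(symmetric)},\quad \eps^{-1/2}\ \text{(convex)},\quad \eps^{-1}\ \text{(exact)}.
\]
\end{example}

\begin{remark}
These limits depend on the coordinates in which the sets are convex. In orbital elements the Kepler flow is affine and Assumption \ref{as_2} fails. The advantage of orbital elements for propagating uncertainty is known from the stochastic setting \cite{Junkins96}. The exponents above measure it for guaranteed bounds.
\end{remark}

\section{Conclusion}\label{sec_6}

For systems with shear and bending, we have determined the order of the longest measurement gap that a recursive set-membership filter can bridge with symmetric convex sets and with general convex sets. Without process noise, a change of multipliers raises the horizon exponent of the trace-optimal MCSMF from $1/4$ to $1/3$. Any further gain requires giving up central symmetry, and any gain beyond $1/2$ requires giving up convexity. The constants have not been optimized. The volume criterion with process noise or several frequencies remains open, as do the corresponding limits for nonconvex representations.

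\section{APPENDIX}

We write \eqref{eq_pred} in the coordinates $z$, keep the names of the matrices, and denote the center by $\hat z_k$. The recursion and the $\log\det$ minimizer are unchanged, and traces change by bounded factors. Now $c\eps^2I\preceq P_0\preceq C\eps^2I$ and $cq^2I\preceq Q_k\preceq Cq^2I$. Since $0\in X_k$, for $k<H$ we have
\begin{equation}\label{eq_basic}
\|P_k\|^{1/2}\le\ell_k\le2\|P_k\|^{1/2},\qquad J_k=F+O(\ell_k),\qquad \|G_k\|\le C\ell_k^4 .
\end{equation}
The bounds on $\ell_k$ also hold for $k=H$. The remainder vanishes at $\hat z_k$, and an ellipsoid containing $0$ and $\rho$ has shape matrix at least $\rho\rho^\top/4$. Thus, whenever $\hat z_k+d\in X_k$,
\begin{equation}\label{eq_rho}
G_k\succeq\tfrac14\rho\rho^\top\quad\text{for some}\quad\rho=\tfrac12D^2g_k(0)[d,d]+O(\ell_k\|d\|^2).
\end{equation}

For $T\ge1$, define the norm $\|z\|_T=(\|z\|^2+T^2\|Nz\|^2)^{1/2}$. It satisfies
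\begin{equation}\label{eq_norm}
\|z\|\le\|z\|_T\le CT\|z\|,\qquad \|F^{\pm1}z\|_T\le(1+1/T)\|z\|_T .
\end{equation}
Let $\sigma_k=\max_{z\in X_k}\|z-\hat z_k\|_T$, so that $\ell_k/2\le\sigma_k\le CT\ell_k$. We have $\sigma_k^2=\|WP_kW\|$ with $W=(I+T^2N^\top N)^{1/2}$. Hence \eqref{eq_pred}, \eqref{eq_basic} and \eqref{eq_norm} give
\begin{equation}\label{eq_sigma}
\sigma_{k+1}^2\le(1+\delta_k+\eta_k)\Big[\Big(1+\frac1T+CT\ell_k\Big)^2\sigma_k^2+CT^2\Big(\frac{\|G_k\|}{\delta_k}+\frac{q^2}{\eta_k}\Big)\Big].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm_fix} and Remark \ref{rmk_sqrt}]
Take $T=T_3$ and $v_k=T^4\sigma_k^2$. Since $\eps\le T^{-3}$, we have $v_0\le C_1$ for a constant $C_1$. While $v_k\le C_1+1$, we have $\ell_k\le CT^{-2}$. Together with $q\le T^{-4}$, this gives
\begin{equation}\label{eq_good}
\delta_k+\eta_k\le C/T,\qquad \|G_k\|/\delta_k+q^2/\eta_k\le CT^{-7}.
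\end{equation}
Then \eqref{eq_sigma} yields $v_{k+1}\le v_k+C/T$. Hence $\ell_k\le CT^{-2}$ for $k\le cT$, and $H\ge cT$. The reverse bound is Theorem \ref{thm_main}(i).

The rule in Remark \ref{rmk_sqrt} has $\delta_k\le C\ell_k^{1/2}$ and $\|G_k\|/\delta_k\le C\|G_k\|^{3/4}\ell_k^{1/2}\le C\ell_k^{7/2}$. So \eqref{eq_good} holds for it too.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_tr}]
Put $T_*=\min\{\eps^{-1/4},q^{-1/6}\}$. By \eqref{eq_trrule} and \eqref{eq_basic},
\begin{equation}\label{eq_trb}
\delta_k\le C\ell_k,\qquad \|G_k\|/\delta_k\le C\ell_k^3,\qquad \eta_k\le Cq/\ell_k,\qquad q^2/\eta_k\le Cq\ell_k .
\end{equation}

\emph{Lower bound on $H$.} Take $T=T_*$ and $v_k=T^6\sigma_k^2$, so that $v_0\le C_1$. While $v_k\le C_1+1$, we have $\ell_k\le CT^{-3}$, and the bracket in \eqref{eq_sigma} is at most $\sigma_k^2+CT^{-7}$. Since $\sigma_k\le CT\ell_k$, the bracket is also at most $CT^2\ell_k(\ell_k+q)$. Its product with $\eta_k$ is therefore at most $CT^2q(\ell_k+q)\le CT^{-7}$. Thus $v_{k+1}\le v_k+C/T$, and $H\ge cT_*$.

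\emph{Upper bound on $H$.} Write $\ell=\ell_{k_0}$ and $h=\ell+q/\ell$. We claim that for a large constant $K$ and all sufficiently small $h$, the enclosure cannot stall at $(k_0,T)$ with $T=\lceil Kh^{-1/3}\rceil$.

Suppose that it does. Then $\ell T\le1$. Let $m=\lfloor\gamma T\rfloor$ with $\gamma$ a small constant. Let $z_k$ be the noise-free trajectory from a point of $X_{k_0}$ of norm $\ell$, and let $d_*$ be the orthogonal projection of $z_{k_0}/2$ on $\ker N$. For $k_0\le k\le k_0+m$, Lemma \ref{lem_thin} gives
\[
z_k/2=d_*+O(\gamma\ell),\qquad \|d_*\|\ge\ell/4,\qquad \ell_k\ge\ell/2,\qquad \omega_k:=(\tr NP_kN^\top)^{1/2}\le C\ell/T .
\]
The point $\hat z_k+z_k/2$ is the midpoint of $z_k$ and $2\hat z_k$, and both lie in $X_k$. So \eqref{eq_rho} holds with a vector $\rho_k$ satisfying $N\rho_k=\frac12b_k(d_*)+O(\gamma\ell^2)$. For small $\gamma$, Assumption \ref{as_2} and the Cauchy--Schwarz inequality give
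\[
\sum_{k=k_0}^{k_0+m-1}\|N\rho_k\|^2\ge cm\ell^4 .
\]
Since $NJ_k=N+O(\ell)$, we obtain from \eqref{eq_pred} and \eqref{eq_trb}
\[
\omega_{k+1}^2\ge\omega_k^2-C\ell^2\omega_k+c\|N\rho_k\|^2/\ell+cq\ell .
\]
The negative term is $O(\ell^3/T)$, and $T$ is large. Summing gives $\omega_{k_0+m}^2\ge cm\ell^2h$. Comparison with $\omega_{k_0+m}\le C\ell/T$ yields $K^3\le T^3h\le C/\gamma$. This is false for large $K$, which proves the claim.

Now take $k_0=\lceil T_*\rceil$, which we may assume is less than $H$, and define $k_i$ as in the proof of Theorem \ref{thm_main}. Lemma \ref{lem_exact} gives $\ell_{k_0}\ge c(\eps T_*+qT_*^2)$. Hence $q/\ell_{k_i}\le CT_*^{-2}$ for each $k_i<H$, and the claim applies there. The radii $\ell_{k_i}$ at least double, so
\[
H-k_0\le C\sum_{k_i<H}\min\{\ell_{k_i}^{-1/3},(\ell_{k_i}/q)^{1/3}\}\le C\min\{\ell_{k_0}^{-1/3},q^{-1/6}\}\le CT_* .\qedhere
\]
\end{proof}

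\begin{proof}[Proof of Theorem \ref{thm_vol}]
Note that $n\ge2$. We separate the accumulated inflation from the shape by putting
\[
S_k=\prod_{j<k}(1+\delta_j)^{1/2},\qquad Z_k=P_k/S_k^2,\qquad \Gamma_k=G_k/(\delta_kS_k^2).
\]
Then $Z_{k+1}=J_kZ_kJ_k^\top+\Gamma_k$. If $G_k=0$, we set $\Gamma_k=0$, and the one-step estimates below are trivial.

\emph{Step 1: the optimal multiplier.} Let $\lambda_1,\dots,\lambda_n\ge0$ be the eigenvalues of $(J_kP_kJ_k^\top)^{-1}G_k$, and let $\Lambda_k$ be their sum. The number $\delta=\delta_k$ minimizes $n\log(1+\delta)+\sum_i\log(1+\lambda_i/\delta)$. Hence
\begin{equation}\label{eq_stat}
\sum_i\mu_i=\frac{n\delta}{1+\delta},\qquad \mu_i=\frac{\lambda_i}{\delta+\lambda_i}.
\end{equation}
The $\mu_i$ are the eigenvalues of $Z_{k+1}^{-1}\Gamma_k$, so $\Gamma_k\preceq n\delta_kZ_{k+1}$. Moreover,
\begin{equation}\label{eq_det}
(1+\delta_k)^n\le\frac{\det Z_{k+1}}{\det (J_kZ_kJ_k^\top)}=\prod_i\frac1{1-\mu_i}\le(1+\delta_k)^n\exp(n^2\delta_k^2).
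\end{equation}
The left inequality always holds, by the inequality of arithmetic and geometric means. The right one holds when $\delta_k\le1/(2n)$, because then $\mu_i\le1/2$ and $-\log(1-\mu_i)\le\mu_i+\mu_i^2$.

Equation \eqref{eq_stat} also gives $n\delta^2/(1+\delta)\le\Lambda_k$. If $\Lambda_k$ is below a small constant, it follows that $\delta\le1/(2n)$ and $\lambda_i\le\delta$. In that case
\begin{equation}\label{eq_dl}
\delta_k^2\le\Lambda_k\le2n\delta_k^2 .
\end{equation}

\emph{Step 2: the axes of $Z_t$.} Let $\gamma$ be a small constant, to be fixed in Step 4. Suppose that $1\le t\le H$ and $\ell_k\le\gamma t^{-2}$ for all $k<t$. We show that
\begin{equation}\label{eq_axes}
S_t^n\le Ct,\qquad \ell_t\le C\eps tS_t,\qquad \lambda_{\min}(Z_t)^{1/2}\ge c\eps S_t^n/t .
\end{equation}
Put $h_k(\xi)=(\xi^\top Z_k\xi)^{1/2}$. The number $\xi^\top\Gamma_k\xi$ is at most $n\delta_kh_{k+1}(\xi)^2$, and also at most $\|G_k\|\|\xi\|^2/(\delta_kS_k^2)$. Take the geometric mean and use $\|G_k\|^{1/2}\le C\ell_kS_k\|Z_k\|^{1/2}$. This gives
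\[
h_{k+1}(\xi)^2-h_k(J_k^\top\xi)^2=\xi^\top\Gamma_k\xi\le C\ell_k\|Z_k\|^{1/2}\|\xi\|\,h_{k+1}(\xi).
\]
With $J_k=F+O(\ell_k)$, we conclude that
\[
h_{k+1}(\xi)\le h_k(F^\top\xi)+C\ell_k\|Z_k\|^{1/2}\|\xi\| .
\]
Let $a=\max_{k\le t}\|Z_k\|^{1/2}$. Iterating, and using $\|(F^\top)^j\xi\|\le\|\xi\|+t\|N^\top\xi\|$ for $j\le t$, we get
\[
h_k(\xi)\le C(\eps+\gamma a/t)\,(\|\xi\|+t\|N^\top\xi\|),\qquad k\le t .
\]
Thus $a\le C\eps t+C\gamma a$, and $a\le C\eps t$ for small $\gamma$. It follows that $h_t(\xi)\le C\eps\|\xi\|$ on $\ker N^\top$, which has dimension $n-1$. So the largest eigenvalue of $Z_t^{1/2}$ is at most $C\eps t$, and the others are at most $C\eps$. Their product is at least $c\eps^nS_t^n$, by the left side of \eqref{eq_det} and $\det J_k=1+O(\ell_k)$. This proves \eqref{eq_axes}.

\emph{Step 3: lower bound on $H$.} The conclusion \eqref{eq_axes} implies $\ell_t\le C_2\eps t^{1+1/n}$ for a constant $C_2$, which we choose so that also $\ell_0\le C_2\eps$. By induction on $t$, the hypothesis of Step 2 holds as long as $C_2\eps t^{3+1/n}\le\gamma$. In this range the radii tend to zero uniformly with $\eps$. Hence $H\ge c\eps^{-n/(3n+1)}$.

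\emph{Step 4: upper bound on $H$.} Suppose that $1\le T<H$ is an integer and that $\ell_k\le\gamma T^{-2}$ for all $k\le T$. We prove that
\begin{equation}\label{eq_goal}
\eps^nT^{3n+1}\le C.
\end{equation}
Step 2 applies to every $t\le T$. For $1\le k<T$, it gives
\begin{equation}\label{eq_dup}
\Lambda_k^{1/2}\le\frac{C\ell_k^2}{S_k\lambda_{\min}(Z_k)^{1/2}}\le C\ell_kk^2S_k^{-n}\le C\min\{\gamma,\ \eps k^3S_k^{1-n}\}.
\end{equation}
Also $\Lambda_0^{1/2}\le C\eps$. Thus \eqref{eq_dl} and both sides of \eqref{eq_det} hold for all $k<T$.

Let $\Phi_k=J_{k-1}\cdots J_0$. In the operator norm induced by $\|\cdot\|_k$, the matrices $F^{\pm1}$ have norm at most $1+1/k$, and $J_j^{\pm1}-F^{\pm1}$ has norm at most $C\gamma/k$. Products of $k$ factors therefore differ by at most $C\gamma$ in that norm. By \eqref{eq_norm},
\begin{equation}\label{eq_Phi}
\Phi_k^{\pm1}=I\pm kN+O(\gamma k),\qquad 1\le k\le T .
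\end{equation}
Let $u$ be a unit vector orthogonal to $\ker N$. Since $Z_k\succeq\Phi_kZ_0\Phi_k^\top$, the set $X_k$ contains $\hat z_k+d_k$, where $d_k=c_2\eps S_k\Phi_ku$ and $c_2>0$ is a constant. In particular, for small $\gamma$,
\begin{equation}\label{eq_llow}
\ell_k\ge c\eps kS_k .
\end{equation}

We next show by induction that $\sum_{j<k}\delta_j^2\le1$ for all $k\le T$. This holds for $k=1$. Suppose that it holds for some $k$ with $1\le k<T$. The matrix $Y=\eps^{-2}\Phi_k^{-1}Z_k\Phi_k^{-\top}$ satisfies $Y\succeq cI$, and $\det Y\le CS_k^{2n}$ by \eqref{eq_det}. Hence $Y\preceq CS_k^{2n}I$, that is,
\[
J_kP_kJ_k^\top\preceq C\eps^2S_k^{2n+2}\,\Phi_{k+1}\Phi_{k+1}^\top .
\]
Apply \eqref{eq_rho} to $d_k$. By \eqref{eq_Phi}, the resulting vector is
\[
\rho_k=\tfrac12(c_2\eps kS_k)^2\big(D^2g_k(0)[Nu,Nu]+O(\gamma+1/k)\big),
\]
and $\Phi_{k+1}^{-1}=-k(N+O(\gamma+1/k))$. Since $\Lambda_k\ge\frac14\rho_k^\top(J_kP_kJ_k^\top)^{-1}\rho_k$, we obtain from \eqref{eq_dl}
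\[
\delta_k\ge\frac{c\|\Phi_{k+1}^{-1}\rho_k\|}{\eps S_k^{n+1}}\ge c\eps k^3S_k^{1-n}\big(\|b_k(Nu)\|-C\gamma-C/k\big)_+ ,
\]
where $(\cdot)_+$ is the positive part. Consequently,
\[
S_{k+1}^{n-1}-S_k^{n-1}\ge c\delta_kS_k^{n-1}\ge c\eps k^3\big(\|b_k(Nu)\|-C\gamma-C/k\big)_+ .
\]
The same estimate holds at all smaller positive indices. Fix $\gamma$ so that $C\gamma$ is much smaller than $\beta\|Nu\|^2/M$. For $j\le k+1$, sum over the indices in $[j/2,j)$ and apply Assumption \ref{as_2} to $Nu\in\ker N$. This gives
\begin{equation}\label{eq_S}
S_j^{n-1}\ge c\max\{1,\eps j^4\},\qquad j\le k+1,
\end{equation}
where for bounded $j$ we simply use $S_j\ge1$. Now \eqref{eq_dl}, \eqref{eq_dup} and \eqref{eq_S} give $\delta_j\le C\min\{\eps j^3,1/j\}$ for $1\le j\le k$. Hence $\sum_{j\le k}\delta_j^2\le C\eps^{1/4}\le1$, and the induction is complete.

Thus \eqref{eq_S} holds for $j=T$. With \eqref{eq_llow}, it gives
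\[
\gamma T^{-2}\ge\ell_T\ge c\eps T(\eps T^4)^{1/(n-1)},
\]
which is \eqref{eq_goal}.

Finally, take $T=\lceil K\eps^{-n/(3n+1)}\rceil$ with a constant $K$ so large that \eqref{eq_goal} fails. Then either $H\le T$, or $\ell_k>\gamma T^{-2}$ for some $k\le T<H$. In the second case, \eqref{eq_left} with $\alpha=1/2$ gives $H\le CT$.
\end{proof}

\end{document}
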